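# On infinite-horizon robustness of continuous-time quantum filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a finite-dimensional stochastic master equation with constant coefficients, driven by Wiener processes, with arbitrary unmonitored channels. We prove that the filtered estimate of an observable is robust, uniformly in time, to small constant errors in the filter's coefficients if and only if it forgets the initial state. In that case, a coefficient error $\varepsilon$ and a step $h$ in the usual Kraus-map scheme change the estimate, in mean and at all times, by at most $C\delta\log(1/\delta)$, where $\delta=\varepsilon+\sqrt h$. The support of the filter's initial state must contain that of the true state, and $C$ depends on these states and on the true model. No ergodicity or purification is assumed, and the measured observables are covered for every model. The rate in $\varepsilon$ cannot be improved in general, and the equivalence fails for photon counting.

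## 1 Introduction

A quantum filter estimates the state of a monitored system from the measurement record. In practice its initial state is a guess, its coefficients are inexact, and it is integrated with a finite time step. The filter is *stable* if the first error dies out, and *robust* if the other two do not accumulate over time.

Amini, Mirrahimi and Rouchon [1] showed that the fidelity between the state and its filter is a submartingale; see [2] for imperfect measurements. Convergence has been proved under observability [3] and under purification [4, 5, 6], and it has been characterized for irreducible models in discrete time [7]. The paper [1] also proposed a positivity-preserving discretization by Kraus maps, which has become a standard integrator together with its refinements [8, 9].

Much less is known about robustness, which van Handel [3] gives as a main motivation for studying stability. The classical Wonham filter is robust under a mixing condition [10]. For quantum systems, there are results on non-demolition measurements [11] and on their feedback stabilization [12]. To our knowledge, the literature contains no general infinite-horizon bound, either for model errors or for the scheme of [1].

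In this paper we prove that stability and robustness are equivalent, observable by observable, for every fixed finite-dimensional diffusive model with constant coefficients. The same proof shows that the scheme of [1], fed with the measurement record, converges uniformly on $[0,\infty)$ whenever the filter is stable.

Summing local errors against a forgetting rate does not prove this. A stable filter may never recover from a state orthogonal to the true one. Rare fluctuations bring an approximate filter close to such states, and a small coherent error can then cancel the remaining correct amplitude. For photon counting, this mechanism does destroy robustness (Section 5).

A similar obstacle appears in the continuity problem for Lyapunov exponents. The criterion of Furstenberg and Kifer [13] excludes invariant subspaces with slower growth. This restriction was removed in [14, 15] for independent matrices with compactly supported law. Our record has dependent increments, and we do not use those results. Instead we rewrite the *approximate* model in the coordinates given by an observability Gramian, a device borrowed from linear systems theory [16]. In these coordinates the slow invariant subspaces disappear in the limit.

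Section 2 states the results, and Sections 3 and 4 prove them. Section 5 tests the rates and the assumptions on examples. The final section lists open questions.

## 2 Main results

Let $\mathcal D$ be the set of density matrices on $\mathbb C^N$. A *model* $\theta$ consists of a Hamiltonian $H$, monitored operators $L_1,\dots,L_m$ and unmonitored operators $V_1,\dots,V_{m'}$. A detector of efficiency $\eta$ contributes $\sqrt\eta\,L$ to the first list and $\sqrt{1-\eta}\,L$ to the second. The true state $\rho_t$ and the record $y$ obey
$$d\rho_t=\mathcal L(\rho_t)\,dt+\sum_\mu\Lambda_\mu(\rho_t)\,dW^\mu_t,\qquad dy^\mu_t=\operatorname{Tr}\big((L_\mu+L_\mu^\dagger)\rho_t\big)dt+dW^\mu_t,\tag{1}$$
where

- the $W^\mu$ are independent Wiener processes;
- $K=-iH-\frac12\sum L_\mu^\dagger L_\mu-\frac12\sum V_\nu^\dagger V_\nu$ and $\mathcal V(X)=\sum V_\nu XV_\nu^\dagger$;
- $\mathcal L(X)=KX+XK^\dagger+\sum L_\mu XL_\mu^\dagger+\mathcal V(X)$;
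- $\Lambda_\mu(\rho)=L_\mu\rho+\rho L_\mu^\dagger-\operatorname{Tr}((L_\mu+L_\mu^\dagger)\rho)\rho$.

The *exact filter* solves
$$d\hat\rho_t=\mathcal L(\hat\rho_t)\,dt+\sum_\mu\Lambda_\mu(\hat\rho_t)\Big(dy^\mu_t-\operatorname{Tr}\big((L_\mu+L_\mu^\dagger)\hat\rho_t\big)dt\Big).\tag{2}$$
The pair $(\rho_0,\hat\rho_0)$ is *admissible* if $\operatorname{supp}\rho_0\subset\operatorname{supp}\hat\rho_0$. This holds when $\hat\rho_0=\rho_0$ and when $\hat\rho_0$ has full rank.

The *approximate filter* $\sigma_t$ starts from $\hat\rho_0$ and reads the same record. It uses another model $\theta'$ with the same $m$, and a step $h\in\{0,1,\frac12,\frac13,\dots\}$. If $h=0$, it solves (2) with primed coefficients. If $h>0$, times are multiples of $h$ and it follows the scheme of [1]:
$$\sigma_{t+h}=\frac{M_t\sigma_tM_t^\dagger+h\mathcal V'(\sigma_t)}{\operatorname{Tr}\big(M_t\sigma_tM_t^\dagger+h\mathcal V'(\sigma_t)\big)},\qquad M_t=\mathbb I+hK'+\sum_\mu L'_\mu\,(y^\mu_{t+h}-y^\mu_t).\tag{3}$$
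For small $h$ the denominator is almost surely positive. We set
$$\varepsilon=\|H'-H\|+\sum_\mu\|L'_\mu-L_\mu\|+\|\mathcal V'-\mathcal V\|,\qquad\delta=\varepsilon+\sqrt h.$$

**Theorem 2.1.** *Fix a model $\theta$ and a Hermitian matrix $A$. The following are equivalent.*

*(i) $A$ is stable: $\mathbb E|\operatorname{Tr}A(\rho_t-\hat\rho_t)|\to0$ as $t\to\infty$, for every $\rho_0$ and every $\hat\rho_0$ of full rank.*

*(ii) $A$ is robust: for $h=0$ and every admissible pair, $\sup_t\mathbb E|\operatorname{Tr}A(\hat\rho_t-\sigma_t)|\to0$ as $\varepsilon\to0$.*

*(iii) For every admissible pair there are $C,\delta_0>0$ such that, whenever $0<\delta\le\delta_0$,*
$$\sup_{t\ge0}\ \mathbb E\,|\operatorname{Tr}A(\hat\rho_t-\sigma_t)|\le C\,\delta\log(1/\delta).$$

*For every model, the observables $L_\mu+L_\mu^\dagger$ have these properties.*

The last assertion has a statistical consequence. The relative entropy between the laws of the record under $\theta$ and $\theta'$ is half the integrated mean-square error on the signals [17]. For a common initial state and small $\varepsilon$, it is therefore at most $CT\varepsilon\log(1/\varepsilon)$ on $[0,T]$, for all $T$.

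The filter is called *stable* if every $A$ is stable. In that case we also bound the fidelity $F(\rho,\sigma)=\operatorname{Tr}^2\sqrt{\sqrt\rho\,\sigma\sqrt\rho}$. For this statement, let $\theta'$ have the same $m'$ as $\theta$, to which zero operators may be added beforehand. Define $\varepsilon_1$ like $\varepsilon$, with $\sum\|V'_\nu-V_\nu\|$ in place of $\|\mathcal V'-\mathcal V\|$.

**Theorem 2.2.** *Fix a model whose filter is stable, and an admissible pair. There is $C$ such that, whenever $\varepsilon_1+\sqrt h>0$ is small enough,*
$$\sup_{t\ge0}\ \mathbb E\big(1-F(\hat\rho_t,\sigma_t)\big)\le C\big(\varepsilon_1^2\ell^2+h\ell\big),\qquad\ell=\log\frac1{\varepsilon_1+\sqrt h}.$$

With exact coefficients, the scheme (3) thus has mean infidelity $O(h\log(1/h))$ at all times.

## 3 Proof of Theorem 2.1

The proof has six steps.

- Steps 1 and 2 give finite-horizon estimates and a forgetting rate for the exact filter.
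- Steps 3 and 4 construct a weight that the approximate filter cannot lose at an exponential rate.
- Step 5 combines these into a Lyapunov function, and Step 6 concludes.

The constants $c,C>0$ may change from line to line. In the estimates, $\delta$ may be any small positive upper bound for $\varepsilon+\sqrt h$, so that they also apply to the exact filter.

### Step 1. Linear flows

A *representation* $\pi$ is a tuple $(K,L_\mu,V_\nu)$ of $d\times d$ matrices, with no relation imposed between them. We write $\pi(g)$ for its entries and $\pi(p)$ for the value of a noncommutative polynomial $p$. Every model is a representation. The filters depend on the $V_\nu$ only through $\mathcal V$. In this section we therefore take $m'=N^2$ and read the $V_\nu$ off the square root of the Choi matrix of $\mathcal V$. Then $\theta'\to\theta$ as tuples when $\varepsilon\to0$.

Let $\mathbb P^0$ be the Wiener measure for $y$; all $L^2$ norms refer to it. Define $\mathcal L^\pi$ by the formula for $\mathcal L$, and let $\Phi^\pi_t$ be the solution operator of
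$$dX_t=\mathcal L^\pi(X_t)\,dt+\sum_\mu(L_\mu X_t+X_tL_\mu^\dagger)\,dy^\mu_t.$$
Let $\Phi^{\pi,h}_t$ be the product of the numerators of (3), built from $\pi$, and put $\Phi^{\pi,0}=\Phi^\pi$. These maps are completely positive. If $T\pi(g)=\tilde\pi(g)T$ for all $g$, then
$$T\,\Phi^{\pi,h}_t(X)\,T^\dagger=\Phi^{\tilde\pi,h}_t(TXT^\dagger).\tag{4}$$

Write $\Phi=\Phi^\theta$ and $\Psi=\Phi^{\theta',h}$. We use the following standard facts [18]. The states $\rho_t,\hat\rho_t,\sigma_t$ are the normalizations of $\Phi_t\rho_0,\Phi_t\hat\rho_0,\Psi_t\hat\rho_0$. The law $\mathbb P_\rho$ of the record issued from $\rho$ has density $\operatorname{Tr}\Phi_t\rho>0$ on $\mathcal F_t$, the $\sigma$-field of the record up to time $t$. Given $\mathcal F_t$, the shifted record $\vartheta_ty=y_{t+\cdot}-y_t$ has law $\mathbb P_{\rho_t}$. Since $\mathbb P_\rho$ is linear in $\rho$, the inequality $\rho\le C\tau$ implies $\mathbb P_\rho\le C\mathbb P_\tau$.

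**Lemma 3.1.** *Let $\pi,\pi'$ range over a bounded set, and let $h$ be small.*

*(a) We have $\|\Phi^{\pi,h}_t\|_{L^2}\le C^{1+t}$ and*
$$\|\Phi^{\pi',h}_t-\Phi^\pi_t\|_{L^2}\le C^{1+t}\Big(\|\mathcal L^{\pi'}-\mathcal L^\pi\|+\sum\|L'_\mu-L_\mu\|+\sqrt h\Big).$$

*(b) For all states $\rho,\omega$, all $\mathcal F_t$-measurable $Y\ge0$ and all $0<\gamma\le\frac1{16}$,*
$$\mathbb E_\rho\big(Y/\operatorname{Tr}\Phi^{\pi,h}_t\omega\big)^\gamma\le\big(C^{1+t}\|Y\|_{L^2}\big)^\gamma.$$

*(c) For Hermitian $X$ and $\delta t\le1$, we have $\mathbb E^0\|\Psi_tX-\Phi_tX\|_1\le C\delta(1+t)\|X\|_1$.*

*Proof.* (a) One step of the scheme is the Euler step of the linear equation plus a remainder with mean $O(h^2)$ and $L^2$ norm $O(h)$. The bounds follow from the mean-square convergence theorem for one-step methods [19, Chapter 1] and Gronwall's lemma.

(b) By the Cauchy–Schwarz and Jensen inequalities and (a), it suffices to show that $\mathbb E^0(\operatorname{Tr}\Phi^{\pi,h}_t\omega)^{-1/4}\le C^t$. For $h=0$, the logarithm of the trace has bounded drift and diffusion coefficients, which gives the bound.

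For $h>0$, a step from a state $\omega$ multiplies the trace by at least $\operatorname{Tr}M\omega M^\dagger\ge(\operatorname{Re}\operatorname{Tr}M\omega)^2$. The variable $x=\operatorname{Re}\operatorname{Tr}M\omega$ is Gaussian with mean $1+O(h)$ and variance $O(h)$. Taylor's formula on $|x-1|\le\frac12$, and the smallness of the Gaussian density elsewhere, give $\mathbb E^0|x|^{-1/2}\le1+Ch$. We iterate this bound.

(c) Splitting $X$ into positive and negative parts gives $\mathbb E^0\|\Phi_tX\|_1\le\|X\|_1$. By (a), independence of increments and telescoping over unit intervals, the error is at most $((1+C\delta)^{\lceil t\rceil}-1)\|X\|_1$. ∎

### Step 2. Forgetting of stable observables

Let $\mathcal S$ be the real vector space of stable observables. It contains $\mathbb I$. For Hermitian $X,Y$ put
$$\|X\|_{\mathcal S}=\sup_A|\operatorname{Tr}AX|,\qquad|X\wedge Y|=\sup_{A,B}|\operatorname{Tr}AX\operatorname{Tr}BY-\operatorname{Tr}AY\operatorname{Tr}BX|,$$
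where $A,B$ range over the unit ball of $\mathcal S$ for the operator norm. The first expression is the quotient of the trace norm on the space $\mathcal X$ of Hermitian matrices modulo $\mathcal S^\perp$. The second extends to a norm on $\wedge^2\mathcal X$. For states,
$$\|\rho-\sigma\|_{\mathcal S}\le|\rho\wedge\sigma|\le2\|\rho-\sigma\|_{\mathcal S}.$$
Part (b) of the next lemma adapts the exterior-power argument of [4].

**Lemma 3.2.** *(a) For each $s$, $\Phi_s^*\mathcal S\subset\mathcal S$ almost surely. Moreover $L_\mu+L_\mu^\dagger\in\mathcal S$.*

*(b) Let $J_t$ be the norm of the map induced by $\Phi_t$ on $\wedge^2\mathcal X$. Then $\mathbb E^0J_t^{1/2}\le C_0e^{-\alpha t}$ for some $C_0,\alpha>0$.*

*(c) If the system starts from $\rho$ and the approximate filter from $\sigma$, then for $\delta t\le1$,*
$$\mathbb E_\rho\|\rho_t-\sigma_t\|_{\mathcal S}\le2\|\rho-\sigma\|_{\mathcal S}+C\delta(1+t).$$
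*The same holds for the trace norm. For the exact filter the last term is absent.*

*Proof.* (a) Let $A\in\mathcal S$ and let $\hat\rho_0$ have full rank. Compute $B=\Phi_s^*A$ and $U=\Phi_s^*\mathbb I$ from an independent Wiener path. The Markov property and the bound $|\operatorname{Tr}B\hat\rho_t|\le\|A\|\operatorname{Tr}U\hat\rho_t$ give
$$\mathbb E\,\mathbb E^0|\operatorname{Tr}B(\rho_t-\hat\rho_t)|\le\mathbb E|\operatorname{Tr}A(\rho_{t+s}-\hat\rho_{t+s})|+\|A\|\,\mathbb E\,\mathbb E^0|\operatorname{Tr}U(\rho_t-\hat\rho_t)|.$$
The last expectation is the mean $L^1$ distance between the two predictive laws of the record on $[t,t+s]$. It tends to zero by the Blackwell–Dubins theorem [20], because $\mathbb P_{\rho_0}\ll\mathbb P_{\hat\rho_0}$; compare [3]. So the left side tends to zero.

The seminorm $X\mapsto\mathbb E^0|\operatorname{Tr}BX|$ dominates a multiple of $|\operatorname{Tr}B_0X|$ for every $B_0$ in the support of the law of $B$. Hence $B\in\mathcal S$ almost surely. Finally, $s^{-1}\mathbb E^0(y^\mu_s\,\Phi_s^*\mathbb I)\to L_\mu+L_\mu^\dagger$ as $s\to0$.

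(b) Take $\hat\rho_0=\mathbb I/N$ and a basis $(\rho^i)$ of the Hermitian matrices made of states. Put $\hat z=\operatorname{Tr}\Phi_t\hat\rho_0$ and $z_i=\operatorname{Tr}\Phi_t\rho^i\le N\hat z$. Then
$$J_t\le C\max_{i,j}z_iz_j\|\rho^i_t-\rho^j_t\|_{\mathcal S}\le C\hat z\sum_iz_i\|\rho^i_t-\hat\rho_t\|_{\mathcal S}.$$
By Cauchy–Schwarz, $(\mathbb E^0J_t^{1/2})^2\le C\sum_i\mathbb E_{\rho^i}\|\rho^i_t-\hat\rho_t\|_{\mathcal S}\to0$. The function $t\mapsto\mathbb E^0J_t^{1/2}$ is locally bounded and submultiplicative, so it decays exponentially.

(c) Since $\mathbb I\in\mathcal S$, we have $\operatorname{Tr}(\Phi_t\rho)\,\|\rho_t-\sigma_t\|_{\mathcal S}\le2\|\Phi_t\rho-\Psi_t\sigma\|_{\mathcal S}$. By (a), the bound $\mathbb E^0\|\Phi_tX\|_1\le\|X\|_1$ passes to the quotient norm. Take $X=\rho-\sigma$ and use Lemma 3.1(c). ∎

### Step 3. Growth rates

We recall the structure of Lindblad semigroups in finite dimension [21]. Here "invariant" means invariant under all entries of the representation.

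- Every minimal invariant subspace $E$ of $\theta$ is the support of a stationary state $\tau$, and $e^{t\mathcal L}\rho\to\tau$ for all states $\rho$ supported in $E$.
- Every nonzero invariant subspace $\mathcal H_0$ contains orthogonal minimal invariant subspaces $E_1,\dots,E_q$ with the following property. For states $\rho$ supported in $\mathcal H_0$, the weight of $e^{t\mathcal L}\rho$ outside $\bigoplus E_j$ is at most $Ce^{-ct}$.

In Steps 3 to 5 we fix one pair $(E,\tau)$, and write $\mathcal D_E$ for the states supported in $E$. They satisfy $\rho\le C\tau$ with a common constant.

The law $\mathbb P_\tau$ is shift invariant. It also has a trivial tail. Indeed, suppose that for each $s$ an event $B$ equals $\vartheta_s^{-1}B_s$ almost surely. Then
$$|\mathbb P_\tau(B\mid\mathcal F_t)-\mathbb P_\tau(B)|\le\|e^{(s-t)\mathcal L}\rho_t-\tau\|_1\to0\qquad(s\to\infty),$$
so $B$ is independent of every $\mathcal F_t$. In particular $\mathbb P_\tau$ is ergodic. By Kingman's theorem, every representation has an exponent
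$$\lambda(\pi)=\inf_n\tfrac1n\,\mathbb E_\tau\log\operatorname{Tr}\Phi^\pi_n\mathbb I=\lim_n\tfrac1n\log\operatorname{Tr}\Phi^\pi_n\mathbb I\qquad\mathbb P_\tau\text{-a.s.}$$
We have
$$\lambda(\pi)=\max\{\lambda(\pi_i):\ \pi_i\text{ is a composition factor of }\pi\}.\tag{5}$$
To see this, note that by (4) the exponent is invariant under similarity and does not increase on subspaces or quotients. Conversely, it is upper semicontinuous, as an infimum of functions that are continuous by Lemma 3.1. Rescaling a block-triangular form of $\pi$ gives similar representations converging to $\bigoplus\pi_i$, whose exponent is the maximum in (5).

Put $\lambda_*=\lambda(\theta|_E)=\lim\frac1n\log\operatorname{Tr}\Phi_n\tau$. Call $\pi$ *fast* if $\lambda(\pi|_{\mathcal U})\ge\lambda_*$ for every nonzero invariant subspace $\mathcal U$. The next lemma is an analogue, for the dependent law $\mathbb P_\tau$, of a theorem in [13].

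**Lemma 3.3.** *If $\pi$ is fast and $\kappa>0$, then, uniformly over states $\omega$,*
$$\mathbb P_\tau\big(\operatorname{Tr}\Phi^\pi_n\omega\le e^{(\lambda_*-\kappa)n}\big)\to0\qquad(n\to\infty).$$

*Proof.* We first show that, for fixed matrices $U,\omega\ge0$, the variable $f=\operatorname{Tr}(U\Phi^\pi_s\omega)$ is either $\mathbb P^0$-almost surely zero or almost surely positive.

Let $e$ belong to an orthonormal basis of the Cameron–Martin space. Replacing $y$ by $y+ae$ adds to the linear equation a drift proportional to $a$. By variation of constants, $a\mapsto f(y+ae)$ has an entire version. Hence, on almost every line parallel to $e$, the set $\{f=0\}$ is null or conull. Up to null sets, this event thus depends on none of the Gaussian coordinates of $y$ taken singly. Kolmogorov's zero–one law gives the claim.

Now define
$$\mathcal N(y)=\Big\{x\in\mathbb C^d:\ \limsup_{t\to\infty}\tfrac1t\log\operatorname{Tr}\Phi^\pi_t(xx^\dagger)<\lambda_*\Big\}.$$
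This is a subspace, because $x\mapsto\operatorname{Tr}\Phi^\pi_t(xx^\dagger)$ is a positive quadratic form. Let $U(y)$ be the orthogonal projector onto $\mathcal N(y)^\perp$. For every $s$,
$$B_\omega:=\{\operatorname{supp}\omega\subset\mathcal N(y)\}=\{\operatorname{Tr}(U(\vartheta_sy)\Phi^\pi_s\omega)=0\}.$$
Since $\rho_s\le C\tau$, the law of $(y|_{[0,s]},\vartheta_sy)$ is absolutely continuous with respect to $\mathbb P^0\otimes\mathbb P_\tau$. The claim and Fubini's theorem then give
$$B_\omega=\vartheta_s^{-1}B_{\omega_s}\quad\text{a.s.},\qquad\omega_s:=\mathbb E^0\Phi^\pi_s\omega=e^{s\mathcal L^\pi}\omega.$$
So $B_\omega$ has probability $0$ or $1$.

Suppose the probability is $1$. By stationarity, the same holds for every $B_{\omega_s}$. The span $\mathcal U$ of the supports of the $\omega_s$ is spanned by finitely many of them, so $\mathcal U\subset\mathcal N(y)$ almost surely. All terms of the Dyson expansion of $\omega_s$ are positive. Hence $\mathcal U$ is the span of the vectors
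$$e^{s_0K}g_1e^{s_1K}\cdots g_ke^{s_kK}x,\qquad x\in\operatorname{supp}\omega,\quad s_i\ge0,\quad g_i\in\{L_\mu,V_\nu\}.$$
It is therefore invariant, and $\lambda(\pi|_{\mathcal U})<\lambda_*$. This contradicts the hypothesis.

Thus every state $\omega$ has almost surely a growth rate at least $\lambda_*$. Integer times give the same rate, because the supremum of $\log\|\Phi^\pi_t\|$ over $[0,1]$ is integrable.

For uniformity, it suffices by compactness to treat states $\omega_n\to\omega$ along a subsequence. By the multiplicative ergodic theorem [22], $((\Phi^\pi_n)^*\Phi^\pi_n)^{1/2n}$ converges almost surely, and the eigenspaces of the limit determine the growth rates. Choose $0<\kappa'<\kappa$ such that $\lambda_*-\kappa'$ is not a Lyapunov exponent. The spectral projectors $\Pi_n$ for the eigenvalues above $e^{\lambda_*-\kappa'}$ converge to some $\Pi$, and $\Pi\omega\neq0$ by the above. Finally,
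$$\operatorname{Tr}\Phi^\pi_n\omega_n\ge\|\Phi^\pi_n\omega_n\|_2\ge e^{(\lambda_*-\kappa')n}\|\Pi_n\omega_n\|_2.\qquad∎$$

### Step 4. Gramian coordinates

The model $\theta$ need not be fast. We show that nearby models nevertheless have quotients that are close to a fast representation.

We use the density theorem: on finitely many pairwise non-isomorphic irreducible complex representations, a single polynomial can take arbitrary prescribed values. Choose $p$ equal to the identity on the composition factors of $\theta$ with exponent at least $\lambda_*$, and to zero on the others. The spectrum of $\theta(p)$ lies in $\{0,1\}$.

For $\theta'$ near $\theta$, let $P'$ be the Riesz projector of $\theta'(p)$ for the disc $|z-1|<\frac12$. Fix $r>0$ with $r^2\sum_g\|\theta'(g)\|^2\le\frac12$ near $\theta$. The equation
$$Q'=P'^\dagger P'+r^2\sum_g\theta'(g)^\dagger Q'\,\theta'(g)\tag{6}$$
has a unique solution, given by a geometric series. It is positive semidefinite and continuous in $\theta'$. Its kernel is invariant and contained in $\ker P'$. We write $P,Q$ when $\theta'=\theta$. Note that $P$ is the identity on $E$.

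**Lemma 3.4.** *(a) Let $\theta_k\to\theta$, and let $Q_k$ solve (6) for $\theta_k$. Along a subsequence there are maps $T_k:\mathbb C^N\to\mathbb C^d$ and representations $\pi_k$ such that*
$$T_k^\dagger T_k=Q_k,\qquad T_k\theta_k(g)=\pi_k(g)T_k,$$
*and $\pi_k$ converges to a fast representation $\pi$.*

*(b) There is $c_0>0$ such that, for $\theta'$ near $\theta$, $\rho\in\mathcal D_E$ and $\sigma\in\mathcal D$,*
$$|\rho\wedge\sigma|\le c_0\quad\Longrightarrow\quad\operatorname{Tr}Q'\sigma\ge c_0.$$

*Proof.* (a) Along a subsequence, $Q_k$ has constant rank $d\ge1$. Factor $Q_k=T_k^\dagger T_k$ with $T_k$ onto $\mathbb C^d$. The properties of $\ker Q_k$ define $\pi_k$, and also a map $O_k$ with $O_kT_k=P_k$. Equation (6) becomes
$$O_k^\dagger O_k+r^2\sum_g\pi_k(g)^\dagger\pi_k(g)=\mathbb I.\tag{7}$$
So $(O_k,\pi_k)$ is bounded, however ill-conditioned $T_k$ may be. Pass to a limit $(O,\pi)$, which also satisfies (7). Since $P_k$ is a projector commuting with $\theta_k(p)$, we obtain
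$$PO=O,\qquad O\,\pi(p)=\theta(p)\,O.\tag{8}$$

Every composition factor of $\pi$ is isomorphic to one of $\theta$. Otherwise some polynomial $\tilde p$ would be the identity on that factor and zero on all factors of $\theta$. Then $1$ would be an eigenvalue of $\pi(\tilde p)$. But the spectrum of $\pi_k(\tilde p)$ lies in that of $\theta_k(\tilde p)$, which shrinks to $\{0\}$.

Next, $O$ does not vanish on any nonzero invariant subspace $\mathcal U$. Indeed, the map $X\mapsto r^2\sum_g\pi_k(g)X\pi_k(g)^\dagger$ is a quotient of the same map for $\theta_k$. Its spectral radius is thus at most $\frac12$, and this persists in the limit. If $O$ vanished on $\mathcal U$, then by (7) the limit map and all its powers would preserve the trace of matrices supported in $\mathcal U$. This is impossible.

Since $\theta(p)$ is invertible on the range of $P$, (8) now shows that $\pi(p)$ is not nilpotent on $\mathcal U$. So $p$ is nonzero on some composition factor of $\pi|_{\mathcal U}$. That factor has exponent at least $\lambda_*$, and (5) shows that $\pi$ is fast.

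(b) Otherwise compactness gives $\rho\in\mathcal D_E$ and $\sigma\in\mathcal D$ with $\rho-\sigma\in\mathcal S^\perp$ and $\operatorname{Tr}Q\sigma=0$. Since $\Phi_n^*\mathbb I\in\mathcal S$, we have $\operatorname{Tr}\Phi_n\rho=\operatorname{Tr}\Phi_n\sigma$. The matrix $\theta(p)$ is nilpotent on $\ker Q$, so by (5) the right side grows at a rate smaller than $\lambda_*$. This contradicts Lemma 3.3 for $\theta|_E$, which is fast because it is irreducible. ∎

### Step 5. A Lyapunov function

Fix a sequence $(\theta_k,h_k)$ with $\delta_k\to0$ for which Lemma 3.4(a) holds. All constants below are independent of $k$, provided $k$ is large. We write $\delta=\delta_k$ and $\tilde\Psi=\Phi^{\pi_k,h_k}$, and we set
$$a(\sigma)=\operatorname{Tr}Q_k\sigma,\qquad\Gamma(\rho,\sigma)=\frac{|\rho\wedge\sigma|}{a(\sigma)}.$$
If $a(\sigma)>0$, then $\omega=T_k\sigma T_k^\dagger/a(\sigma)$ is a state, and (4) gives
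$$a(\Psi_t\sigma)=a(\sigma)\operatorname{Tr}\tilde\Psi_t\omega>0\quad\text{a.s.}\tag{9}$$

**Proposition 3.1.** *There is $\gamma\in(0,\frac1{32}]$ with the following property. Let the system start from $\rho\in\mathcal D_E$, and the approximate filter from a state $\sigma$ with $a(\sigma)>0$. Then, for $1\le u\le\min(t,1/\delta)$,*
$$\mathbb E_\rho\|\rho_t-\sigma_t\|_{\mathcal S}\le C\delta u+C\delta^{-\gamma}e^{-cu}a(\sigma)^{-\gamma}.$$

*Proof.* Write $\Gamma_t=\Gamma(\rho_t,\sigma_t)$, and let $n$ be an integer to be chosen. The normalization of $\sigma_n$ cancels in $\Gamma_n$. Splitting $\Psi_n=\Phi_n+(\Psi_n-\Phi_n)$ and using (9), we get
$$\Gamma_n\le\xi\,\Gamma_0+\frac{\zeta}{a(\sigma)},\qquad\xi=\frac{J_n}{\operatorname{Tr}\Phi_n\rho\;\operatorname{Tr}\tilde\Psi_n\omega},\qquad\zeta=\frac{2\|\Psi_n-\Phi_n\|}{\operatorname{Tr}\tilde\Psi_n\omega}.\tag{10}$$

*Contraction.* Put $Y=\operatorname{Tr}\Phi_n\rho/\operatorname{Tr}\tilde\Psi_n\omega$, so that $\xi=(J_n^{1/2}/\operatorname{Tr}\Phi_n\rho)^2\,Y$. The Cauchy–Schwarz and Jensen inequalities give
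$$\mathbb E_\rho\xi^\gamma\le(\mathbb E^0J_n^{1/2})^{2\gamma}\,(\mathbb E_\rho Y^{2\gamma})^{1/2}.\tag{11}$$
By Lemma 3.3,
$$\sup_\omega\ \mathbb E_\tau\log^+\frac{\operatorname{Tr}\Phi_n\tau}{\operatorname{Tr}\Phi^\pi_n\omega}=o(n).$$
Here Lemma 3.1(b) supplies the uniform integrability of the logarithm divided by $n$. Since $\rho\le C\tau$, the same estimate holds with $\rho$ in place of $\tau$, uniformly on $\mathcal D_E$. Fix $n$ so large that this last quantity is at most $\alpha n/2$, and that $4C_0^2e^{-\alpha n/2}\le\frac12$.

By Lemma 3.1(a,b), $\operatorname{Tr}\tilde\Psi_n\omega/\operatorname{Tr}\Phi^\pi_n\omega\to1$ in probability as $k\to\infty$, uniformly in $\rho$ and $\omega$. Also $\mathbb E_\rho Y^{1/16}$ is bounded. Hence $\mathbb E_\rho\log^+Y\le\alpha n$ for large $k$. For a small fixed $\gamma$, it follows that
$$\mathbb E_\rho Y^{2\gamma}\le1+2\gamma\alpha n+C\gamma^2\le e^{3\gamma\alpha n}.$$
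Now (11) and Lemma 3.2(b) yield $\mathbb E_\rho\xi^\gamma\le2^{-\gamma}$. This would remain true with $2C_0$ in place of $C_0$. Lemma 3.1 also gives $\mathbb E_\rho\zeta^\gamma\le C\delta^\gamma$. Therefore
$$\mathbb E_\rho\Gamma_n^\gamma\le2^{-\gamma}\Gamma_0^\gamma+C\big(\delta/a(\sigma)\big)^\gamma.$$

Choose $R$ with $\beta:=2^{-\gamma}+CR^{-\gamma}<1$. If $|\rho\wedge\sigma|>R\delta$, then $\delta/a(\sigma)\le\Gamma_0/R$. Otherwise, for large $k$, Lemma 3.4(b) gives $a(\sigma)\ge c_0$. In both cases,
$$\mathbb E_\rho\Gamma_n^\gamma\le\beta\,\Gamma_0^\gamma+C\delta^\gamma\,\mathbf 1\{|\rho\wedge\sigma|\le R\delta\}.\tag{12}$$
The true state stays in $\mathcal D_E$, so we can iterate:
$$\sup_j\mathbb E_\rho\Gamma_{jn}^\gamma\le Ca(\sigma)^{-\gamma}.\tag{13}$$

*Return to the true state.* Let $t_*$ be the first multiple of $n$ in $[t-u,\infty)$ at which $|\rho_{t_*}\wedge\sigma_{t_*}|\le R\delta$. At the earlier multiples in this interval, (12) is a strict contraction, and $\Gamma\ge c\delta$ because $a$ is bounded. Markov's inequality and (13) give
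$$\mathbb P_\rho(t_*>t)\le C\delta^{-\gamma}\beta^{u/n}a(\sigma)^{-\gamma}.$$
On $\{t_*\le t\}$, Lemma 3.2(c) applied from time $t_*$ bounds the conditional mean error by $2R\delta+C\delta(1+u)$. ∎

### Step 6. End of the proof

**(i) implies (iii).** We prove the bound for $\|\hat\rho_t-\sigma_t\|_{\mathcal S}$. If it failed, there would be a sequence $(\theta_k,h_k)$ with $\delta_k\to0$ along which the error divided by $\delta_k\log(1/\delta_k)$ tends to infinity. It is enough to bound this ratio along a subsequence.

Let $\mathcal H_0$ be the smallest invariant subspace containing $\operatorname{supp}\hat\rho_0$. Let $E_1,\dots,E_q\subset\mathcal H_0$ be as in Step 3, with stationary states $\tau_j$. Extract a subsequence for which Step 5 applies to every $E_j$, with weight $a_j$. Step 5 also applies to the exact filter, through the constant sequence $(\theta,0)$.

Let $Q^{(j)}$ be the solution of (6) for $\theta$ and $E_j$. Its kernel is invariant and does not contain $E_j$, so it does not contain $\operatorname{supp}\hat\rho_0$. Thus $a_j(\hat\rho_0)\ge c$ for large $k$. By (9) and Lemma 3.1(b),
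$$\mathbb E\,a_j(\sigma_s)^{-\gamma}\le C^{1+s},\tag{14}$$
and likewise for the exact filter.

Put $s=\lceil C_1\log(1/\delta)\rceil$ and $u=C_2\log(1/\delta)$. For $t\le s+u$, the bound follows from $\mathbb P_{\rho_0}\le C\mathbb P_{\hat\rho_0}$ and Lemma 3.2(c).

Let $t>s+u$, and let $\Pi$ be the orthogonal projector onto $\bigoplus E_j$. Then
$$\rho_s\le2\Pi\rho_s\Pi+2\Pi^\perp\rho_s\Pi^\perp\le C\sum_j\tau_j+2\Pi^\perp\rho_s\Pi^\perp.$$
Given $\mathcal F_s$, the law of the later record is therefore at most $C\sum_j\mathbb P_{\tau_j}$ plus a measure whose mass has mean at most $Ce^{-cs}$. Under $\mathbb P_{\tau_j}$, Proposition 3.1 compares both filters, restarted from $\sigma_s$ and $\hat\rho_s$, with the trajectory issued from $\tau_j$. The triangle inequality and (14) give
$$\mathbb E\|\hat\rho_t-\sigma_t\|_{\mathcal S}\le Ce^{-cs}+C\delta u+\delta^{-1}e^{-cu}C^{1+s}.$$
Choosing first $C_1$ and then $C_2$ large makes the first and last terms $O(\delta^2)$. This proves (iii).

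**(iii) implies (ii)** trivially.

**(ii) implies (i).** Take $h=0$ and $\mathcal V'(X)=\mathcal V(X)+\varepsilon\operatorname{Tr}(X)\,\mathbb I/N$. By Duhamel's formula, $\Psi_1$ almost surely sends every state to a positive definite matrix. By Birkhoff's theorem [23], it then contracts Hilbert's projective metric by a random factor $b<1$. Since $\mathbb E_\rho b$ is continuous in $\rho$, its supremum over $\mathcal D$ is less than $1$.

Positive maps do not expand this metric, and it dominates the trace distance. So two such approximate filters with full-rank initial states merge in mean. Letting $\varepsilon\to0$ in (ii), we obtain $\mathbb E|\operatorname{Tr}A(\hat\rho_t-\check\rho_t)|\to0$ for any two exact filters $\hat\rho,\check\rho$ with full-rank initial states. Finally, Lemma 3.2(c) gives $\mathbb E\|\rho_t-\check\rho_t\|_1\le2\|\rho_0-\check\rho_0\|_1$, which can be made arbitrarily small. This proves (i).

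The last assertion of the theorem is Lemma 3.2(a). ∎

## 4 Proof of Theorem 2.2

Here $\mathcal S$ contains all Hermitian matrices, and we may take $\delta=C(\varepsilon_1+\sqrt h)$. Put $e(t)=\varepsilon_1^2(1+t)^2+ht$.

**Step 1. Finite horizon.** Let $z$ be an auxiliary Wiener process, and let
$$dG_t=\Big(K\,dt+\sum L_\mu\,dy^\mu_t+\sum V_\nu\,dz^\nu_t\Big)G_t,\qquad G_0=\mathbb I.$$
Let $G^\circ$ solve the same equation for $\theta'$. Let $G'$ be the Euler approximation of $G^\circ$ with step $h$, with $G'=G^\circ$ if $h=0$. Averaging over $z$ gives $\Phi_tX=\mathbb E_zG_tXG_t^\dagger$ and $\Psi_tX=\mathbb E_zG'_tXG_t'^\dagger$.

Under the Wiener measure for $(y,z)$, the flows $G$ and $G^\circ$ preserve mean-square norms. They differ by $O(\varepsilon_1)$ on a unit interval, hence by $O(\varepsilon_1(1+t))$ at time $t$.

The maps $X\mapsto\mathbb E\,G_h'^\dagger XG'_h$ and $X\mapsto\mathbb E\,G_h^{\circ\dagger}XG'_h$ send $\mathbb I$ to $\mathbb I+O(h^2)$. By Cauchy–Schwarz, they expand the operator norm by at most $1+O(h^2)$. Iterating, both $\mathbb E\,G_t'^\dagger G'_t$ and $\mathbb E\,G_t^{\circ\dagger}G'_t$ equal $\mathbb I+O(ht)$ for $ht\le1$. Altogether,
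$$\mathbb E\|(G'_t-G_t)x\|^2\le Ce(t)\|x\|^2.$$

For fixed $y$, regard $v=G_t\sqrt\rho$ and $v'=G'_t\sqrt\rho$ as square-integrable functions of $z$. They are purifications of $\Phi_t\rho$ and $\Psi_t\rho$. Let $\rho'_t$ be the normalization of $\Psi_t\rho$. Uhlmann's theorem gives $\|v\|^2(1-F(\rho_t,\rho'_t))\le\|v-v'\|^2$. Since $\|v\|^2$ is the density of $\mathbb P_\rho$, we obtain
$$\mathbb E_\rho\big(1-F(\rho_t,\rho'_t)\big)\le Ce(t),\qquad\mathbb P_\rho\big(\operatorname{Tr}\Psi_t\rho<\tfrac14\operatorname{Tr}\Phi_t\rho\big)\le Ce(t).\tag{15}$$

**Step 2. Infinite horizon.** We return to the setting of Proposition 3.1. Let $t_0$ be the largest multiple of $n$ not exceeding $t-u$. With flows started at $t_0$, consider
$$\Gamma'=\frac{|\Psi\rho_{t_0}\wedge\Psi\sigma_{t_0}|}{\operatorname{Tr}(\Phi\rho_{t_0})\;a(\Psi\sigma_{t_0})}.$$
It equals $\Gamma_{t_0}$ at time $t_0$. On each block of length $n$, it is multiplied by at most the factor $\xi$ of (10), with $J_n$ replaced by $J'_n=\|\wedge^2\Psi_n\|$.

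By Lemma 3.1(a), $\mathbb E^0(J'_n)^{1/2}\le2C_0e^{-\alpha n}$ for large $k$. So this factor has conditional $\gamma$-th moment at most $2^{-\gamma}$. By (11) and Lemma 3.1, a last incomplete block costs only a constant. With (13), we get $\mathbb E_\rho(\Gamma'_t)^\gamma\le Ce^{-cu}a(\sigma)^{-\gamma}$.

Let $\rho'_t$ now be the approximate filter started from $\rho_{t_0}$ at time $t_0$. Outside the exceptional event in (15),
$$1-F(\rho'_t,\sigma_t)\le\|\rho'_t-\sigma_t\|_1\le C\min(1,\Gamma'_t)\le C(\Gamma'_t)^\gamma.$$
Since $\sqrt{1-F}$ is a metric [24], it follows that
$$\mathbb E_\rho\big(1-F(\rho_t,\sigma_t)\big)\le Ce(u)+Ce^{-cu}a(\sigma)^{-\gamma}.\tag{16}$$

We now repeat the proof that (i) implies (iii), using (15) in place of Lemma 3.2(c) and (16) in place of Proposition 3.1. This gives the bound $Ce(s+u)+O(\delta^2)$ with $s+u=O(\ell)$. ∎

## 5 Examples

**The logarithm in Theorem 2.1 is needed.** Take $N=2$, $H=0$, $L=\operatorname{diag}(1,-1)$, $\rho_0=|0\rangle\langle0|$ and $\hat\rho_0=\mathbb I/2$. The filter is stable, and $\hat\rho_t\to\rho_0$. Let $\theta'$ add the unmonitored operator $\sqrt\varepsilon\,(|0\rangle\langle1|+|1\rangle\langle0|)$, and take $h=0$. Then $x_t=\langle1|\sigma_t|1\rangle$ solves
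$$dx=\big(\varepsilon(1-2x)-16x^2(1-x)\big)dt-4x(1-x)\,dW.$$
This diffusion is ergodic, with stationary density proportional to $x^{-2}e^{-\varepsilon/(8x(1-x))}$. Its stationary mean is asymptotic to $\frac\varepsilon8\log(1/\varepsilon)$, an order familiar from slowly switching Wonham filters [25]. Since $\varepsilon_1^2=\varepsilon$, the first term in Theorem 2.2 is also sharp up to one logarithm.

**The power of $h$ is optimal.** Take $H=0$, $L=\operatorname{diag}(0,1)$, $\theta'=\theta$ and $\rho_0=\hat\rho_0=\mathbb I/2$. At time $1$, the ratio of the two populations is $e^{2(y_1-1)}$ for the exact filter and $\prod(1-h/2+\Delta y)^2$ for the scheme. The logarithms differ by $\sum(\Delta y^2-h)+o(\sqrt h)$ in probability. By the central limit theorem, the mean trace distance is at least $c\sqrt h$ and the mean infidelity is at least $ch$.

**The constants are not uniform in the true model.** Exchange $\theta$ and $\theta'$ in the first example. The record is then that of a sign flipping at rate $\varepsilon$, observed in white noise. The exact filter tracks this sign with vanishing error as $\varepsilon\to0$, while the approximate filter has log-odds $4y_t$. With probability bounded below, there is exactly one flip before time $1/\varepsilon$, and it occurs in $[0.6/\varepsilon,0.8/\varepsilon]$. On this event the two filters are asymptotically orthogonal at time $1/\varepsilon$.

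**Stability does not imply robustness for photon counting.** On $\mathbb C^2\oplus\mathbb C$, take $H=0$ and three perfect counters with jump operators
$$C_1=\tfrac1{\sqrt2}|0\rangle\langle0|\oplus\tfrac1{\sqrt3},\qquad C_2=\tfrac1{\sqrt2}|0\rangle\langle1|\oplus\tfrac1{\sqrt3},\qquad C_3=\tfrac1{\sqrt2}R_\varphi\oplus\tfrac1{\sqrt3}.$$
Here $R_\varphi$ is the rotation by an angle $\varphi\notin\pi\mathbb Q$. Since $\sum C_j^\dagger C_j=\mathbb I$, the state changes only at clicks.

Clicks of type 3 have frequency $\frac12$ in the first summand and $\frac13$ in the second. The two laws are thus mutually singular, and one block of the product of jump operators becomes negligible. Each block has rank at most one after the first click of type 1 or 2. Hence the normalized product is asymptotically of rank one, and the filter is stable.

Arbitrarily close to $\varphi$ there are angles $\varphi'$ with $\cos k\varphi'=0$ for some integer $k\ge1$. For such an angle, $C'_1(C'_3)^kC'_1$ vanishes on $\mathbb C^2$. A true system started in $\mathbb C^2$ almost surely produces this click pattern eventually, because $\cos k\varphi\ne0$. From then on, the approximate filter issued from $\mathbb I/3$ is orthogonal to the true state forever.

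## 6 Concluding remarks

For a fixed finite-dimensional diffusive model with constant coefficients, any proof of filter stability now also gives infinite-horizon bounds for model errors and for the scheme (3). The proof uses the algebraic form of the scheme as well as its accuracy. Its Kraus operators are polynomials in the coefficients, and this is what gives the identity (4).

Several questions remain. We do not know whether the logarithm can be removed for the discretization error alone. The counting example uses singular jump operators, so the equivalence may survive for detectors with dark counts, or for the operators $L\pm\alpha$ with large $\alpha$ used in [1]. Finally, the Gramian (6) is attached to constant coefficients, and feedback or time-dependent errors would require a different construction.
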